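# Monotonic Graph Neural Networks with Bounded Activations Need Rules of Ackermannian Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) with sum aggregation, non-negative weights, and a non-negative, non-decreasing activation is equivalent to a Datalog program. Existing algorithms for finding this program require an unbounded activation, which rules out the sigmoid. For bounded activations, neither an algorithm nor a bound on the rules was known. We give an extraction algorithm that covers all semialgebraic activations, such as softsign. It also covers the sigmoid, under the necessary assumption that the predictions themselves are decidable. We then show that each layer raises the worst-case size of the rules by one level of the fast-growing hierarchy: $L$ layers give level $F_L$ for softsign and $F_{L-1}$ for the sigmoid, where the latter upper bound excludes a set of thresholds of exponentially small measure. For example, a sigmoid GNN with four layers and one channel can require a rule with over $2^{400{,}000{,}000}$ atoms. Finally, we prove that containment of monotonic softsign GNNs is Ackermann-complete, and that containment of monotonic sigmoid GNNs is Ackermann-hard.

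## 1 Introduction

Graph neural networks (GNNs) such as R-GCN (Schlichtkrull et al. 2018) are a standard tool for deriving new facts from a knowledge graph. Their predictions come from numerical computations that a user cannot readily inspect. One remedy is to translate the trained model into logical rules that derive exactly the same facts on every input.

Such translations are best understood for *monotonic* GNNs, whose weights are non-negative and whose activations are non-decreasing. Tena Cucala et al. (2022) extract Datalog programs from monotonic GNNs with max aggregation. Tena Cucala et al. (2023) ask in general when a GNN has an equivalent program and whether that program can be computed. They give a positive answer for monotonic GNNs with sum aggregation, provided that the activation is *unbounded*, and they point out that this excludes the sigmoid. Morris, Tena Cucala, and Cuenca Grau (2025) extend this line of work to scoring functions.

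Wałęga and Cuenca Grau (2026a; 2026b) recently showed that every monotonic GNN is equivalent to a formula of existential-positive graded modal logic, and hence to a finite set of rules. Their proof uses a well-quasi-order on trees, and it supplies neither an algorithm nor a size bound. To our knowledge, it has therefore remained open whether the rules can be computed when the activation is bounded, and how large they must be.

**Our Contribution.** We answer both questions using an idea that Morris et al. (2024) introduced to refute rules. They attach to a vertex a path ending in a *fan* of $d$ identical leaves, and determine the prediction as $d$ grows. With negative weights, a large fan can destroy a prediction. We apply the same operation to monotonic GNNs, where a large fan drives a bounded activation towards its supremum.

Letting fans grow without bound yields an extraction algorithm (Theorem 6). Conversely, cutting infinite fans down to finite ones, one at a time, leaves so little room above the threshold that the last fan must be enormous. This gives a lower bound for Datalog and for all of first-order logic (Theorem 9), which an analysis of the algorithm matches (Theorem 10). The same construction determines the complexity of checking whether one GNN makes all the predictions of another (Theorem 12). For softsign, this problem is already Tower-complete with three layers. For comparison, satisfiability of GNNs with the truncated ReLU, which attains its supremum, is PSPACE-complete (Benedikt et al. 2024).

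Several other ingredients have precedents. Treating large quantities as infinite is a technique from Petri nets (Rackoff 1978; Valk and Jantzen 1985). Our lower bound nests the greedy expansion into unit fractions (Sylvester 1880), and it resembles the analysis of gaps between fusible numbers (Erickson, Nivasch, and Xu 2021). Mayr and Meyer (1981) proved hardness of a containment problem through bounded Diophantine equations. Our use of a polynomial penalty to enforce integrality is in the spirit of Hatami and Norine (2011).

## 2 Background

**Datalog.** A *dataset* is a finite set of facts over unary predicates $U_1,\dots,U_\delta$ and binary predicates $R^c$, where $c$ ranges over finitely many *colours*. A *rule* has head $Q(x)$, for a fixed output predicate $Q$, and a body consisting of atoms and inequalities between variables. Each variable must occur in a body atom. A *program* $\mathcal P$ is a finite set of rules, and $T_{\mathcal P}(D)$ is the set of facts obtained by applying them once to $D$.

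**Graph Neural Networks.** A *monotonic sum-GNN* $\mathcal N$ with $L$ layers assigns vectors $\mathbf v_0,\dots,\mathbf v_L$ to each constant $v$ of $D$. Their positions are called *channels*. We set $\mathbf v_0[i]=1$ if $U_i(v)\in D$ and $\mathbf v_0[i]=0$ otherwise, and

$$\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_c\mathbf B^c_\ell\sum_{R^c(v,u)\in D}\mathbf u_{\ell-1}\Big).\tag{1}$$

The matrix entries (*weights*) are non-negative rationals, the biases are arbitrary rationals, and each $\sigma_\ell:\mathbb R\to[0,\infty)$ is non-decreasing. Output channels can be treated separately, so we assume that layer $L$ has just one. Then $T_{\mathcal N}(D)=\{Q(v):\mathbf v_L\ge t\}$ for a threshold $t$, which is rational whenever $\mathcal N$ is the input of an algorithm. Arithmetic is exact. Adding facts to $D$ never decreases a channel (Morris et al. 2024, Lemma 3).

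A *sigmoid GNN* or *softsign GNN* is a monotonic sum-GNN that uses in all layers, respectively,

$$\sigma(x)=\frac1{1+e^{-x}}\qquad\text{or}\qquad\sigma(x)=\frac12+\frac{x}{2(1+|x|)}.$$

The second function is the usual softsign rescaled to $(0,1)$. Rescaling $\tanh$ in this way gives the sigmoid of $2x$, so it needs no separate treatment. Both functions are strictly increasing, 1-Lipschitz, and concave on $[0,\infty)$, where they satisfy $1-\sigma(x)\ge e^{-x}/2$.

**Rule Size.** A program $\mathcal P$ is *equivalent* to $\mathcal N$ if $T_{\mathcal P}=T_{\mathcal N}$. The *rule size* $\mathrm{rs}(\mathcal N)$ is the least $K$ such that, for all $D$, each fact in $T_{\mathcal N}(D)$ belongs to $T_{\mathcal N}(D')$ for some $D'\subseteq D$ with $|D'|\le K$.

**Proposition 1.** *$\mathcal N$ has an equivalent program with at most $K$ body atoms per rule if and only if $\mathrm{rs}(\mathcal N)\le K$.*

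*Proof.* Given such a program, take for $D'$ the instantiated body of a rule that derives the fact.

Conversely, consider the finitely many pairs $(D,a)$, up to renaming, with $|D|\le K$ and $Q(a)\in T_{\mathcal N}(D)$. Turn each into a rule by reading constants as variables and adding inequalities between all distinct variables. These rules derive only predictions of $\mathcal N$ by monotonicity, and they derive all of them if $\mathrm{rs}(\mathcal N)\le K$. ∎

**Fast-Growing Functions.** Following Schmitz (2016), let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$, where the superscript denotes iteration, and let $F_\omega(x)=F_{x+1}(x)$. Thus $F_1(x)=2x+1$ and $F_2(x)=2^{x+1}(x+1)-1$.

A function is *elementary* if it is computable in time $O(F_2^c)$ for a constant $c$. We take all elementary bounds to be non-decreasing. For $j\ge3$ we have $F_j(x+1)\ge F_{j-1}(F_j(x))\ge F_2(F_j(x))$. Hence, each elementary $q$ has a constant $c$ such that

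$$q(F_j(x))<F_j(x+c)\quad\text{for all }x\text{ and all finite }j\ge3.\tag{2}$$

For $3\le j\le\omega$, the class $\mathbf F_j$ contains the problems decidable in time $F_j(p(n))$ for some $p$ computable in time $O(F_i^c)$ with $i<j$. Hardness is defined using reductions of the same complexity as $p$. The classes Tower and Ackermann are $\mathbf F_3$ and $\mathbf F_\omega$.

To treat both activations together, we write $f_\ell=F_{\ell-1}$ for the sigmoid and $f_\ell=F_\ell$ for softsign.

## 3 Extracting Rules by Growing Fans

This section shows how to shrink any dataset to a bounded size without losing a given prediction. We work with the expression that computes the prediction, and inspect it only where it is too small to be treated as a large fan.

### 3.1 Terms with Holes

As an example, suppose that a vertex has four successors, that a successor with $d$ leaves contributes $d/(d+1)$, and that the contributions must add up to at least 3. If all four fans have at least 3 leaves, we can discard the remaining leaves. Otherwise some fan is smaller, which leaves finitely many cases.

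Say that this fan has one leaf. Then 5 leaves suffice in each of the others. If a second fan turns out to have only 2 leaves, then 11 suffice in the last two. If a third has only 6, then the last needs 41. Each discovery raises the bound, but it also removes an unknown. We now represent these unknowns by holes.

**Definition 2.** *The only* term *for a channel of layer 0 is $1$. A term for channel $i$ of layer $\ell\ge1$ is either the* hole *$\square_{\ell,i}$ or a* node

$$\sigma_\ell(\mathbf b_\ell[i]+w_1E_1+\dots+w_kE_k),\qquad k\ge0.$$

*Each* summand *$w_rE_r$ consists of a term $E_r$ for some channel $j$ of layer $\ell-1$ and a positive weight $w_r$ among $\mathbf A_\ell[i,j]$ and the $\mathbf B^c_\ell[i,j]$. Summands are unordered and may repeat. The* size *$|E|$ is the number of summands at all depths.*

A term $\xi$ without holes is *closed* and has an evident value $\mathrm{val}(\xi)$. A *pruning* of $\xi$ is obtained by deleting summands at any depth. Pruning never increases the value.

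**Lemma 3.** *If each closed term of layer $L$ with value at least $t$ has a pruning of size at most $K$ with value at least $t$, then $\mathrm{rs}(\mathcal N)\le2K+1$.*

*Proof.* Let $Q(a)\in T_{\mathcal N}(D)$. Unfold (1) at $a$, omitting products with a zero weight or a zero input channel. The result is a closed term with value at least $t$. Let $\xi$ be its assumed pruning.

Let $D'\subseteq D$ contain one fact mentioning $a$, the binary fact behind each summand of $\xi$ that comes from a matrix $\mathbf B^c_\ell$, and the unary fact behind each occurrence of the term $1$. Then $|D'|\le2K+1$. Moreover, $\xi$ is a pruning of the unfolding of (1) at $a$ in $D'$, so $Q(a)\in T_{\mathcal N}(D')$. ∎

For the next definition and lemma, fix a channel of a layer $\ell\ge1$ and a *target* $J$, which is either $[t,\infty)$ or $(0,\infty)$. Assume that $K\in\mathbb N$ and a rational $\varepsilon>0$ satisfy the following condition.

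**(C)** Each closed term $\xi$ of a layer below $\ell$ with $\mathrm{val}(\xi)>0$ has a pruning of size at most $K$ with positive value, and satisfies $w\cdot\mathrm{val}(\xi)\ge\varepsilon$ for every positive weight $w$.

**Definition 4.** *For a term $E$ for the fixed channel and a real $d\ge0$, let $\mathrm{val}_d(E)$ be the value obtained by reading each hole $\square_{h,j}$ as $\sigma_h(\mathbf b_h[j]+d\varepsilon)$. The* fan bound *$\theta(E)$ is the least $d\in\mathbb N$ with $\mathrm{val}_d(E)\in J$, or $0$ if there is none.*

*A* step *replaces one hole of $E$ by a node with fewer than $\theta(E)$ summands, whose immediate subterms are holes (or $1$, for a node of layer 1). A term is* reachable *if zero or more steps produce it from the single hole.*

**Lemma 5.** *Only finitely many terms are reachable. Each closed term $\xi$ for the fixed channel with value in $J$ has a pruning with value in $J$ whose size is at most $|E|+(|E|+1)\,\theta(E)\,(K+1)$ for some reachable $E$.*

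*Proof.* List the numbers of holes in layers $\ell,\dots,1$, in this order. Each step decreases the list lexicographically, and each term admits finitely many steps. The first claim follows by Kőnig's lemma.

For the second, delete all summands of value 0 from $\xi$. A *cut* of $\xi$ is a term obtained by hiding disjoint nodes of $\xi$ behind holes. Start with the single hole. While the current cut $E$ has a hole hiding a node with fewer than $\theta(E)$ summands, uncover just that node. This is a step, so we end with a reachable cut $E$ in which every hole hides a node with at least $\theta(E)$ summands.

For large $d$ we have $\mathrm{val}_d(E)\ge\mathrm{val}(\xi)$, and therefore $\mathrm{val}_{\theta(E)}(E)\in J$. Under each hole, keep exactly $\theta(E)$ summands and prune their subterms using (C). Each kept summand is worth at least $\varepsilon$, so the resulting pruning has value at least $\mathrm{val}_{\theta(E)}(E)$. The size bound holds because $E$ has at most $|E|+1$ holes. ∎

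### 3.2 Computing an Equivalent Program

Lemma 5 reduces extraction to a question about a single parameter: does the threshold get reached as $d$ grows?

**Theorem 6.** *Fix an expansion of the ordered field of reals whose first-order theory is decidable. Given a monotonic sum-GNN whose activations are defined by formulas of this theory, one can compute an equivalent program.*

*Proof.* We compute $K$ and $\varepsilon$ satisfying (C) for $\ell=1,\dots,L$ in turn. For $\ell=1$, take $K=0$. Given $K$, there are finitely many closed terms of size at most $K$ below layer $\ell$. Choose $\varepsilon$ below all positive products of their values with weights. This satisfies (C) because pruning never increases values.

Since $\mathrm{val}_d(E)$ is non-decreasing in $d$, some natural $d$ gives a value in $J$ if and only if some real $d\ge0$ does. The latter is a first-order statement. We can thus compute $\theta$, and hence all reachable terms.

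For $\ell<L$, Lemma 5 with $J=(0,\infty)$, applied to each channel of layer $\ell$, yields the next $K$. For $\ell=L$, Lemma 5 with $J=[t,\infty)$ and Lemma 3 yield a bound on $\mathrm{rs}(\mathcal N)$. Predictions on a given dataset are also first-order statements, so we can construct the program of Proposition 1. ∎

By Tarski (1951), the theorem covers any mixture of semialgebraic activations, including ReLU and softsign. The real exponential field has a decidable theory if Schanuel's conjecture holds (Macintyre and Wilkie 1996), in which case the sigmoid is covered too. The next result shows that the only obstacle for the sigmoid is evaluating the network exactly.

For sigmoid and softsign GNNs, (C) holds with $K=0$ and any positive rational $\varepsilon$ below all products $w\,\sigma(b)$, for $w$ a positive weight and $b$ a bias. Let $\mathrm{val}_\infty(E)$ be the value of $E$ with holes read as 1. If $E$ has a hole, then $\mathrm{val}_d(E)$ increases strictly to $\mathrm{val}_\infty(E)$. Hence it reaches $t$ if and only if $\mathrm{val}_\infty(E)>t$.

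**Proposition 7.** *Equivalent programs for sigmoid GNNs are computable if and only if it is decidable, given a sigmoid GNN $\mathcal N$, a dataset $D$, and a constant $a$, whether $Q(a)\in T_{\mathcal N}(D)$.*

*Proof.* An equivalent program decides the predictions. Conversely, it suffices to decide $\mathrm{val}_d(E)\ge t$ for $d\in\mathbb N$, and $\mathrm{val}_\infty(E)\le t$. The latter is trivial if $E$ is a single hole.

In all other cases, the value is the constant output of a sigmoid GNN: use one channel per occurrence of $\sigma$, connect the channels through the matrices $\mathbf A_\ell$, and move constant summands into the biases. One minus the value is also such an output, because

$$1-\sigma\Big(b+\sum_r w_rx_r\Big)=\sigma\Big(-b-\sum_r w_r+\sum_r w_r(1-x_r)\Big).$$

Both tests are therefore predictions. ∎

## 4 The Size of the Rules

We now determine how large the extracted rules can be. In this section, $\sigma$ is the sigmoid or softsign.

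### 4.1 A Lower Bound with One Channel

The *chain* with $L$ layers has one unary predicate $U$, one binary predicate $R$, one channel per layer, and the update

$$\mathbf v_\ell=\varphi\Big(\sum_{R(v,u)\in D}\mathbf u_{\ell-1}\Big),\qquad\varphi(x)=\sigma(x/16).$$

Let $V_\ell$ be the set of values of layer $\ell$ at the roots of finite trees, and let $S_\ell$ be the set of finite sums of elements of $V_{\ell-1}$, with repetitions allowed. Then $S_1=\mathbb N$ and $V_\ell=\varphi(S_\ell)$. If $m\ge2$ and $\varphi(y)\ge1-2^{-m}$, then $e^{-y/16}/2\le2^{-m}$, so

$$y\ge16(m-1)\ln2\ge2m+5.\tag{3}$$

To approximate a number $y$ from above, we start with successors that have infinite fans, and hence value 1. We then make them finite one after another, each time using up nearly all of the surplus over $y$. This iterates the approximation available in the previous layer.

**Lemma 8.** *For all integers $\ell\ge1$ and $m\ge2$:*

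*(a) if $0<\eta\le2^{-m}$, then $V_\ell$ meets $(1-\eta,\ 1-\eta+2^{-f_\ell(m)}]$;*

*(b) if $y\ge2m+4$ is real, then $S_{\ell+1}$ meets $(y,\ y+2^{-f_{\ell+1}(m)}]$.*

*Proof.* We use induction on $\ell$, for all $m$ at once. For (a) with $\ell=1$, let $\varphi(y)=1-\eta$. Concavity gives $0<\varphi(\lfloor y\rfloor+1)-\varphi(y)\le\varphi'(y)$. For the sigmoid, $\varphi'(y)\le\eta/16\le2^{-(m+1)}$. For softsign, $\varphi'(y)=\eta^2/8\le2^{-(2m+1)}$. These are the required bounds.

Next, assume (a) for $\ell$. To prove (b), start with a sum of $\lfloor y\rfloor+1\ge2m+5$ ones. Its *surplus* $s$ over $y$ lies in $(0,1]$. Replace the ones in turn by elements of $V_\ell$, as follows.

- If $s>1/4$, use an element of $(3/4,7/8]$. One exists by (a), as $f_\ell(2)\ge3$. The surplus remains positive and drops by at least $1/8$.
- Otherwise, let $j\ge2$ be the largest integer with $s\le2^{-j}$, and use (a) with $\eta=s$ and $j$ in place of $m$. The new surplus lies in $(0,2^{-f_\ell(j)}]$.

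Every replacement decreases the surplus. After six replacements, it is at most $1/4$. Since $f_\ell(j)\ge j+1$, it is at most $2^{-m}$ after $m-2$ more. After a further $m+1$, it is at most $2^{-f_\ell^{m+1}(m)}=2^{-f_{\ell+1}(m)}$. This takes $2m+5$ replacements in total, so (b) holds once all ones are replaced.

Finally, to prove (a) for $\ell+1$, let $\varphi(y)=1-\eta$. By (3), statement (b) applies to $y$. The image under $\varphi$ of the resulting sum is as required, since $\varphi$ is strictly increasing and 1-Lipschitz. ∎

A tiny surplus now forces a huge fan at the end of a path.

**Theorem 9.** *Let $L,m\ge2$, and let $\mathcal N$ be the chain with $L$ layers and any threshold $t\in[1-2^{-m},1)$. Then $\mathrm{rs}(\mathcal N)\ge f_L(m)$. Moreover, every first-order formula defining the predictions of $\mathcal N$ has quantifier rank at least $f_L(m)$.*

*Proof.* We prove the following by induction on $\ell$, for all $m\ge2$ and $0<\eta\le2^{-m}$. There is a tree containing a fan of $d$ sibling leaves labelled $U$, such that the value of its root in layer $\ell$ is at least $1-\eta$, but falls below $1-\eta$ if any one of these leaves is deleted. Here $d\ge m$, and $d\ge f_\ell(m)$ if $\ell\ge2$.

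Let $\varphi(y)=1-\eta$. For $\ell=1$, take a root with $\lceil y\rceil$ leaves and use (3).

For $\ell\ge2$, inequality (3) and Lemma 8(b) give trees whose values in layer $\ell-1$ add up to $y-1+\eta'$, where $0<\eta'\le2^{-f_\ell(m)}$. Attach them to a new root. Also attach the tree given by the induction hypothesis for $\eta'$ and $m'=f_\ell(m)$, whose fan has at least $m'$ leaves. The sum at the new root is at least $y$ exactly when this last tree has value at least $1-\eta'$. This completes the induction.

Now take $\ell=L$ and $\eta=1-t$. By monotonicity, any subset of the tree that yields the prediction at the root contains all $d$ edges of the fan. Furthermore, the trees with $d$ and $d-1$ leaves in the fan receive different predictions. They cannot be distinguished in $d-1$ rounds of the Ehrenfeucht–Fraïssé game, since a fresh leaf of the fan can always be answered by a fresh leaf. ∎

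In particular, the sigmoid chain with four layers and threshold $3/4$ has rule size at least $F_3(2)=F_2(402{,}653{,}183)>2^{400{,}000{,}000}$.

### 4.2 A Matching Upper Bound

Additional channels, colours, and biases do not raise the level. Below, $n\ge2$ is any upper bound on the number of bits needed to write down $\mathcal N$ without its threshold.

**Theorem 10.** *There is an elementary function $q$ with the following properties.*

1. *Each softsign GNN with $L\ge3$ layers and a rational threshold of at most $n$ bits has rule size at most $F_L(q(n))$.*
2. *Each sigmoid GNN with $L\ge4$ layers has rule size at most $F_{L-1}(q(n))$ for all real thresholds outside a set of Lebesgue measure at most $2^{-n}$.*

*Proof sketch.* Appendix A.1 contains the full proof. A positive difference $\mathrm{val}_\infty(E)-t$ cannot be too small compared with the description of $E$. For softsign, this is because the difference is rational. For the sigmoid, it follows for most $t$ by counting terms. This bounds $\theta(E)$, and thus the growth of a term in one step. Between two steps in layer $h$ there can be a whole sequence of steps in lower layers, so each layer adds one iteration. ∎

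For $n>m$, the exceptional set cannot cover the interval of thresholds in Theorem 9. Hence, neither level can be lowered.

## 5 Comparing Two Networks

A GNN $\mathcal N_1$ is *contained* in a GNN $\mathcal N_2$ over the same predicates if $T_{\mathcal N_1}(D)\subseteq T_{\mathcal N_2}(D)$ for every $D$. We show that deciding containment is as costly as the rule size suggests, whatever representation an algorithm uses.

The idea is to build two monotonic quantities such that the first can exceed the second only if a given polynomial has a root. Their difference may be minute, but Lemma 8 lets us place the threshold between them.

**Lemma 11.** *Let $L\ge3$ for softsign and $L\ge4$ for the sigmoid. From $L$ and $P\in\mathbb Z[x_1,\dots,x_k]$, one can compute in elementary time $L-1$ monotonic layers and a rational affine combination $\Phi$ of the channels of layer $L-1$ such that:*

1. *if $P$ has no root in $\mathbb N^k$, then $\Phi\le0$ at every constant of every dataset;*
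2. *if $P$ has a root $x\in\mathbb N^k$, then $\Phi\ge2^{-q'(|P|+\max x)}$ at some constant of some dataset.*

*Here $|P|$ is the length of $P$, and $q'$ is a fixed elementary function.*

*Proof sketch.* Appendix A.2 contains the full proof. For softsign, finite differences of $1/z$ approximate monomials in the numbers of successors. For the sigmoid, we use power sums over successors, with a penalty that forces certain ratios to be nearly integral. In both cases, every approximation error lowers $\Phi$, and large fans make the errors negligible. ∎

We also use the following bounded form of the MRDP theorem. For each elementary relation $\mathcal R\subseteq\mathbb N^2$, there are an integer polynomial $P$ and an elementary $q''$ such that $\mathcal R(y,z)$ holds if and only if $P(y,z,x)=0$ for some tuple $x$ of natural numbers. In that case, $x$ can be chosen with entries at most $q''(y+z)$. This follows from the provability of MRDP in $I\Delta_0+\exp$ (Gaifman and Dimitracopoulos 1982) and the bounding theorem of Parikh (1971).

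**Theorem 12.** *Containment of softsign GNNs with $L$ layers is $\mathbf F_L$-complete for each $L\ge3$, and Ackermann-complete when $L$ is unrestricted. Containment of sigmoid GNNs is $\mathbf F_{L-1}$-hard for each $L\ge4$, Ackermann-hard when $L$ is unrestricted, and decidable if Schanuel's conjecture holds.*

*Proof.* Suppose that $Q(a)\in T_{\mathcal N_1}(D)\setminus T_{\mathcal N_2}(D)$. Since $\mathcal N_2$ is monotonic, the same holds for a subset of $D$ with at most $\mathrm{rs}(\mathcal N_1)$ facts. It thus suffices to test all datasets of that size. For softsign, this takes time elementary in the bound of Theorem 10, and membership follows from (2). For the sigmoid, decidability follows from Theorem 6.

For hardness, write $f_L=F_j$, so that $j\ge3$. Consider a problem in $\mathbf F_j$, decided by a machine $M$ in time $F_j(p(n))$. Apply bounded MRDP to the relation "$M$ accepts the input with code $y$ within $z$ steps". Fix an input of length $n$, and treat $z$ as a further unknown. The resulting polynomial has a root if and only if $M$ accepts.

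Apply Lemma 11 to this polynomial. If $M$ rejects, then $\Phi\le0$ everywhere. If $M$ accepts, then some root is bounded by an elementary function of $F_j(p(n)+n)$. By (2), there is then a dataset $D$ with a constant $a$ at which

$$\Phi>2^{-f_L(m)},\qquad\text{where }m=p(n)+n+c$$

and $c\ge2$ depends only on $M$.

Write $\Phi=\Phi^+-\Phi^-$, where both parts have non-negative coefficients and constant terms. Let $W$ be the sum of these numbers for $\Phi^+$, so that $\Phi^+\le W$, and put $\Theta=W+2m+4$. Add to the first $L-1$ layers a copy of the chain over fresh predicates $U$ and $R$. Let $S$ be the sum of the chain's channel in layer $L-1$ over all $R$-successors. Define $\mathcal N^+$ and $\mathcal N^-$ by the last layers

$$\sigma(S+\Phi^+-\Theta)\qquad\text{and}\qquad\sigma(S+\Phi^--\Theta),$$

both with threshold $1/2$. These networks are monotonic.

If $M$ rejects, then $\Phi^+\le\Phi^-$, so $\mathcal N^+$ is contained in $\mathcal N^-$. If $M$ accepts, consider $D$ and $a$. As $\Theta-\Phi^+\ge2m+4$, Lemma 8(b) lets us attach fresh trees to $a$ by $R$-edges so that

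$$\Theta<S+\Phi^+\le\Theta+2^{-f_L(m)}.$$

These trees do not affect $\Phi^+$ or $\Phi^-$. Hence $S+\Phi^-<\Theta$, and containment fails. Since $\mathbf F_j$ is closed under complement, hardness follows.

For a machine running in time $F_\omega(p(n))$, use the same reduction with $j=p(n)+3$. It is primitive recursive, and $c$ does not depend on $j$. ∎

## 6 Conclusion

We have shown that rule extraction from monotonic sum-GNNs does not require an unbounded activation. For the sigmoid and softsign, however, every layer costs one level of the fast-growing hierarchy. Thus, the existence of an exact logical description gives no assurance that it can be written down, even for a network with one channel.

Our results have three limitations. First, extraction for the sigmoid depends on the decidability of exact evaluation, and the upper bound omits a small set of thresholds that may contain rational ones. The lower bounds and all results for softsign are unconditional. Second, we assume exact arithmetic, whereas rounding makes an activation attain its supremum. Third, our hardness proof concerns containment, and it does not establish hardness of equivalence.

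Natural next steps are to determine the complexity of equivalence and to decide whether the sigmoid upper bound holds for every rational threshold.

## A Full Proofs

### A.1 Theorem 10

All implicit constants are absolute, and all terms considered are for the output channel. Put $\nu=2^{4^n}$. Positive weights lie in $[2^{-n},2^n]$, biases lie in $[-2^n,2^n]$, and $L\le n$. Hence, a product of at most $L$ weights is at most $\nu$. Since $\sigma(-2^n)\ge e^{-2^n}/2$, condition (C) holds with $K=0$ and $\varepsilon=1/\nu$.

Define the *norm* $\|E\|$ as $\nu$, plus the number of nodes and holes of $E$, plus $\lceil\log_2(k+1)\rceil$ for each node of layer 1 with $k$ summands. By collecting equal summands in layer 1 and writing their multiplicities in binary, we can describe a term of norm $s$ with $s^{O(1)}$ bits. Also, $|E|\le s+2^s$.

**Distance from the Threshold.** We claim that, for $s=\|E\|$,

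$$\mathrm{val}_\infty(E)>t\quad\Longrightarrow\quad\mathrm{val}_\infty(E)-t\ge2^{-s^{O(1)}}.\tag{4}$$

For softsign, let the *height* of a fraction be the larger of its absolute numerator and its denominator. The height of a sum or product of two fractions is at most twice the product of their heights, and $\sigma$ multiplies the height by at most 4. Thus $\mathrm{val}_\infty(E)-t$ is a rational of height $2^{s^{O(1)}}$, which gives (4).

For the sigmoid, choose $c$ such that at most $2^{s^c}$ terms have norm $s$. For each such $E$, exclude the thresholds in the interval of length $2^{-s^c-s}$ that ends at $\mathrm{val}_\infty(E)$. The excluded set has measure at most $\sum_{s>\nu}2^{-s}\le2^{-n}$, and (4) holds outside it.

**One Step.** Since $\sigma$ is 1-Lipschitz and $E$ has at most $s$ holes,

$$\mathrm{val}_\infty(E)-\mathrm{val}_d(E)\le s\nu\,\big(1-\sigma(d/\nu-\nu)\big).$$

For $x>0$, we have $1-\sigma(x)\le e^{-x}$ for the sigmoid and $1-\sigma(x)\le1/x$ for softsign. Moreover, $\theta(E)>0$ implies $\mathrm{val}_\infty(E)>t$. Using (4) and $\nu\le s$, we obtain a constant $c'$ with

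$$\theta(E)\le s^{c'}\ \text{(sigmoid)},\qquad\theta(E)\le2^{s^{c'}}\ \text{(softsign)}.$$

Let $g(s)$ be $s$ plus the respective bound. Any step yields a term of norm at most $g(s)$. A step that replaces a hole of layer 1 adds at most $1+\log_2\theta(E)$ to the norm.

**Sequences of Steps.** Let $G_h(s)$ be the maximum of $s$ and all norms obtainable from a term of norm at most $s$ by steps in layers $1,\dots,h$. Such a sequence creates no holes of layer $h$, so it contains at most $s$ steps in that layer. Splitting it at these steps gives

$$G_h(s)\le(G_{h-1}\circ g)^{s+1}(s).\tag{5}$$

For softsign, a step in layer 1 increases the norm polynomially. Hence $G_1(s)$ is bounded by the $s$-fold iterate of a polynomial, which is elementary.

For the sigmoid, a step in layer 1 adds $O(\log s)$ as long as the norm is at most $s^2$. For large $s$, the norm thus stays below $s^2$ during $s$ such steps. Hence $G_1$ has a polynomial bound, and $G_2$ has an elementary bound by (5).

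Put $h_0=1$ for softsign and $h_0=2$ for the sigmoid. Choose a constant $C$ such that, for all $s$,

$$G_{h_0}(g(s))\le F_2^C(s)\qquad\text{and}\qquad C(g(s)+1)\le F_2^{C-1}(s).$$

The second inequality holds for large $C$ because $g$ is elementary and $F_2(x)+1\ge2(x+1)$.

If $G_{h-1}\circ g\le F_j^C$ with $j\ge2$, then (5) gives

$$G_h(s)\le F_j^{C(s+1)}(s)\le F_{j+1}(C(s+1)),$$

and therefore $G_h\circ g\le F_{j+1}\circ F_2^{C-1}\le F_{j+1}^C$. By induction, $G_{L-1}(s)\le f_L(C(s+1))$ whenever $L\ge h_0+2$.

The initial hole has norm $\nu+1$, and only the first step is in layer $L$. Every reachable term thus has norm at most $f_L\big(C(g(\nu+1)+1)\big)$. By Lemmas 3 and 5, the rule size is bounded by an elementary function of this number. The theorem follows from (2). ∎

### A.2 Lemma 11

Let $d_c(v)$ be the number of $R^c$-successors of $v$. A channel with zero weights and bias has the constant value $1/2$. Summing it over successors makes every $d_c(v)$ available to the next layer. We evaluate $\Phi$ at a constant $a$.

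**Softsign.** Use colours $0,\dots,k$. Put $x_0=1$, $x_i=d_i(a)$ for $i\ge1$, and $|x|=\sum_{i=0}^kx_i$. Write

$$1-P^2=\sum_{|\beta|=\Delta}h_\beta x^\beta,$$

homogenised with $x_0$ to some degree $\Delta\ge1$. For $z\ge1$, define in multi-index notation

$$\psi_\beta(z)=\frac1{\Delta!}\sum_{\alpha\le\beta}(-1)^{|\alpha|}\binom\beta\alpha\frac1{z+\alpha\cdot x}.$$

This is an iterated difference of $1/z$. It equals the integral of $(z+s_1+\dots+s_\Delta)^{-\Delta-1}$ over the box with $\beta_i$ sides $[0,x_i]$ for each $i$. Consequently,

$$\frac{x^\beta}{(z+\Delta|x|)^{\Delta+1}}\le\psi_\beta(z)\le\frac{x^\beta}{z^{\Delta+1}}.\tag{6}$$

Let $z_0=1+d_0(a)$ and $z_1=z_0+\Delta|x|$, and put

$$\Phi=\sum_{h_\beta>0}h_\beta\psi_\beta(z_1)+\sum_{h_\beta<0}h_\beta\psi_\beta(z_0).$$

Each fraction occurring here has the form $1/(1+y)=2-2\sigma(y)$, where $y\ge0$ is affine in the $d_c(a)$ with non-negative coefficients. Layer $L-1\ge2$ can compute each $\sigma(y)$, so $\Phi$ has the required form.

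By (6), $\Phi\le(1-P^2)/z_1^{\Delta+1}$, which proves the first claim. At a root of $P$, inequality (6) also gives

$$z_1^{\Delta+1}\Phi\ge1-(\kappa-1)\sum_\beta|h_\beta|x^\beta,\qquad\kappa=(1+\Delta|x|/z_0)^{\Delta+1}.$$

A fan of $R^0$-successors of elementary size makes the right-hand side at least $1/2$. This proves the second claim.

**Sigmoid: A Polynomial in Power Sums.** Use colours $0,\dots,k$ and $*$. Let $z_u=e^{-d_*(u)}$, and write $\sum^{i}$ for a sum over the $R^i$-successors $u$ of $a$. Put $\mu_{i,j}=\sum^iz_u^j$ for $1\le j\le3$, and $\zeta=\mu_{0,1}$.

Suppose that $\zeta>0$. For $1\le i\le k$, let $\rho_u=z_u/\zeta$ and

$$X_i={\sum}^i\rho_u=\frac{\mu_{i,1}}\zeta,\qquad Y_i={\sum}^i\rho_u(\rho_u-1)^2=\frac{\mu_{i,3}}{\zeta^3}-\frac{2\mu_{i,2}}{\zeta^2}+\frac{\mu_{i,1}}\zeta.$$

Let $N_i$ count the $R^i$-successors with $\rho_u\ge1/2$, so that $N_i\le2X_i$. The quantity $2\rho|\rho-1|$ is at least $\rho$ if $0\le\rho<1/2$, and at least $|\rho-1|$ if $\rho\ge1/2$. By the Cauchy–Schwarz inequality,

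$$|X_i-N_i|\le2{\sum}^i\rho_u|\rho_u-1|\le2\sqrt{X_iY_i}.$$

Let $\Delta$ now be the degree of $P$. We can compute from $P$ an integer $K$ such that $\|\nabla P\|_2\le K(1+\sum_iX_i)^\Delta$ on the segment from $X$ to $N$. The mean value theorem yields

$$h:=1-2P(X)^2-8K^2\Big(1+\sum_iX_i\Big)^{2\Delta}\sum_iX_iY_i\ \le\ 1-P(N)^2.$$

Put $r=2\Delta+5$ and $H=\zeta^rh$. Then $H$ is an integer polynomial in the $\mu_{i,j}$ that is divisible by $\zeta$. If $P$ has no root, then $H\le0$ on every dataset, including those with $\zeta=0$. Furthermore, every monomial of $H$ has weighted degree $r$ when $\mu_{i,j}$ is given degree $j$.

**Sigmoid: Approximation from Below.** Let $\tau^-(y)=1-\sigma(y)$ and $\tau^+(y)=\tau^-(y)+2\tau^-(2y)$. For $y\ge0$,

$$(1-e^{-y})e^{-y}\le\tau^-(y)\le e^{-y}\le\tau^+(y)\le(1+2e^{-y})e^{-y}.\tag{7}$$

Define

$$\mu^-_{i,j}=1-\exp\Big(-{\sum}^i\tau^-(j\,d_*(u))\Big),\qquad\mu^+_{i,j}=\exp\Big({\sum}^i\tau^+(j\,d_*(u))\Big)-1.$$

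Since $1-e^{-s}\le s\le e^s-1$, we have $0\le\mu^-_{i,j}\le\mu_{i,j}\le\mu^+_{i,j}$. Obtain $H'$ from $H$ by substituting $\mu^-$ in the monomials with positive coefficients and $\mu^+$ in the others. Then $H'\le H$.

Let $W_{i,j}=\sum^i\sigma(j\,d_*(u))$ for $0\le j\le6$, so that $\sum^i\tau^-(j\,d_*(u))=2W_{i,0}-W_{i,j}$. Expanding the products gives

$$H'=\sum_\Gamma c_\Gamma e^{-\Gamma},$$

where the $c_\Gamma$ are integers and $\Gamma$ ranges over finitely many integer linear forms in the $W_{i,j}$. Let $C$ be the largest absolute value of a coefficient of these forms, and put $\Lambda=d_*(a)+C\sum_{i,j}W_{i,j}$. Each $\Lambda+\Gamma$ has non-negative coefficients and is at least $d_*(a)$.

Layer $L-2\ge2$ can compute the values $\sigma(j\,d_*(u))$. Hence, layer $L-1$ can compute $\sigma(\Lambda+\Gamma)$ and $\sigma(2\Lambda+2\Gamma)$ with non-negative weights. Define

$$\Phi=\sum_{c_\Gamma>0}c_\Gamma\,\tau^-(\Lambda+\Gamma)+\sum_{c_\Gamma<0}c_\Gamma\,\tau^+(\Lambda+\Gamma).$$

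By (7), $\Phi\le e^{-\Lambda}H'\le e^{-\Lambda}H$. This proves the first claim.

**Sigmoid: The Witness.** Let $x$ be a root of $P$, put $x_0=1$, and let $\bar x=\max_{0\le i\le k}x_i$. Take a tree whose root $a$ has $x_i$ successors of colour $i$ for $0\le i\le k$. Give each of these a fan of $d$ successors of colour $*$, and give $a$ itself such a fan of size $d'$.

With $z=e^{-d}$, we have $\mu_{i,j}=x_iz^j$, $X_i=x_i$, and $Y_i=0$. Therefore $H=z^r$. Each monomial of $H$ has at most $r$ factors and, without its coefficient, has value at most $\bar x^rz^r$. For $\bar xz\le1$, inequality (7) gives

$$\mu^\pm_{i,j}=\mu_{i,j}\,\big(1+O(\bar xz)\big)$$

with an absolute constant. Thus some $d$, elementary in $|P|+\bar x$, ensures that $H'\ge z^r/2$.

The forms $\Gamma$ do not depend on $d'$, and $|\Gamma|\le7C(k+1)\bar x$. By (7),

$$e^\Lambda\Phi\ge H'-2e^{-d'}\sum_\Gamma|c_\Gamma|e^{-\Gamma},$$

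which is at least $z^r/4$ for some elementary $d'$. Then $\Phi\ge e^{-\Lambda-rd}/4$, which proves the second claim.

Both constructions only expand explicit polynomials and linear forms, so they take elementary time. ∎
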